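# Optimal Time–Memory Trade-offs for the Hough Transform of Read-Only Images, and the Price of Exact Digital Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The superpixel algorithm $FHT2SP$ computes the Hough transform (HT) quickly and with bounded line approximation error, but it stores an array much larger than the image. We determine how much memory is really needed when the image is read-only, the output is write-only, and the workspace has $S$ words.

For $n\times n$ images with pixels of $\Omega(\log n)$ bits and $S\le n^2/\log^6 n$, the optimal time for any fixed error above $1/2$ is $\Theta(n^3/\sqrt S)$. For $S\le n^{2/3}$, the same time is optimal for exact digital lines, whose error is $1/2$. Both results extend to rectangular images.

In three dimensions exactness has a polynomial price. For $S\le c\sqrt n$, with $c$ a small constant, summing an $n\times n\times n$ volume along its $n^4$ lines takes time $\Theta(n^5/S^{2/3})$ for any fixed error above $1/2$, and $\Theta(n^5/S^{1/2})$ for exact lines.

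Our algorithms only add pixel values. The lower bounds are unconditional and hold for randomized algorithms with arbitrary operations.

## 1. Introduction

The Hough transform (HT), or discrete Radon transform, sums an image along discrete approximations of straight lines. It serves as a line detector in image analysis and as a projection operator in tomography.

HT algorithms are usually compared by their computational complexity and by their approximation error, the largest vertical distance between a discrete line and the continuous one. For an $n\times n$ image, the Brady–Yong algorithm [2] uses $O(n^2\log n)$ additions and has logarithmic error. The $ASD2$ algorithm [5] sums along exact digital lines, with error $1/2$, in $O(n^{8/3})$ additions. The $FHT2SP$ algorithm of Kazimirov and Nikolaev [1] reaches any fixed error $1/2+\lambda$, $\lambda>0$, in $O(n^2\log^3 n)$ additions.

The last result raises two questions. First, $FHT2SP$ stores $\Theta(n^2\log^2 n)$ values, which its authors name as its limitation. How much memory does this speed require? Second, the method needs $\lambda>0$. Are exact lines really harder than almost exact ones, or is this a feature of the known summation schemes?

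We study both questions in the standard model for time–memory trade-offs: a read-only image of $b$-bit pixels, a write-only output, and $S$ words of workspace. We obtain the following optimal running times.

| Input | Error | Optimal time | Conditions |
|---|---|---|---|
| $n\times n$ | fixed, above $1/2$ | $\Theta(n^3/S^{1/2})$ | $S\le n^2/\log^6 n$ and $b=\Omega(\log n)$; or $S\le n^{2-\Omega(1)}$ and any $b$ |
| $n\times n$ | $1/2$ | $\Theta(n^3/S^{1/2})$ | $S\le n^{2/3}$ |
| $n\times n\times n$ | fixed, above $1/2$ | $\Theta(n^5/S^{2/3})$ | $S\le (n/\log^3 n)^{3/2}$ |
| $n\times n\times n$ | $1/2$ | $\Theta(n^5/S^{1/2})$ | $S\le c\sqrt n$ |

Each row stands for an algorithm with $O(S)$ words and a matching lower bound. The lower bound holds for every algorithm and every choice of discrete lines with the given error.

Thus, for $b=\Omega(\log n)$, the speed of $FHT2SP$ requires $\Theta(n^2/\log^6n)$ words, a factor $\log^8 n$ fewer than it uses. In the plane, exact lines cost no more than approximate ones for $S\le n^{2/3}$. In space they cost $\Theta(S^{1/6})$ times more for $S\le c\sqrt n$. To our knowledge, this is the first separation between the exact and the approximate HT that places no restriction on the operations allowed.

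## 2. Related work

Superpixels were introduced by Brady [3] and combined in [1] with the arbitrary-size algorithm $FHT2DT$ [4]. For exact lines there are the algorithms $ASD2$ [5], whose bound is stated for $n$ a power of eight, and $KHM$ [6], with complexity $O(n^3/\log n)$. Fast transforms along lines in three dimensions are studied in [8]. Khanipov [7] proved the lower bound $\Omega(n^2\log n)$ for dyadic and for bounded-error lines. It applies to circuits of additions and does not involve memory.

Our lower bounds use the method of Borodin and Cook [9]. Yesha [10] and Abrahamson [11] applied it to linear maps whose submatrices keep a large rank after columns are deleted; see [12] for a recent account. Our main work is to prove three sharp rank estimates of this kind for the HT. They use an overlap count in the manner of Córdoba [17] and a discrete form of Drury's X-ray estimate [18]. The treatment of pixels with few bits uses Halász's Fourier method, in the form found in [16].

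Our algorithms also have known ingredients. Prefix and suffix tables [13] and periodic lines [14] come from mathematical morphology. Merging columns for a narrow range of slopes resembles sub-band dedispersion [15]. Recursion (4) below is a form of the superpixel method [1, 3].

## 3. Algorithm description

### 3.1 Setting

Let $I$ be an image of width $w\ge2$ and height $h$, with values in $\{0,\dots,2^b-1\}$. Row indices are taken modulo $h$. Put $N=w-1$ and
$$\ell_{t,s}(x)=s+tx/N,\qquad 0\le t<w,\quad 0\le s<h.$$
A *pattern of error at most $E$* for a line $\ell$ is an integer function $p$ with $|p(x)-\ell(x)|\le E$ for $0\le x<w$. We do not require patterns to be connected. Given one pattern for each line, chosen independently of $I$, the HT is $J(t,s)=\sum_x I(x,p_{t,s}(x))$. The *exact* HT uses $p=[\ell]$, where $[z]=\lfloor z+1/2\rfloor$.

For an $n\times n\times n$ volume, a line is a pair $\ell=(\ell_1,\ell_2)$ of planar lines with $w=h=n$. Its pattern has one voxel for each $x$, within $E$ of $(\ell_1(x),\ell_2(x))$ in both coordinates.

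An algorithm has random access to the image but cannot change it. It emits each output value once, with its index, in any order, and cannot read it back. Its entire state fits in $S\ge1$ words of
$$W=b+\lceil\log_2(\text{number of pixels})\rceil$$
bits. Upper bounds count all word operations, including index arithmetic. Lower bounds count only pixel reads, in the worst case. They allow arbitrary computation between reads, and randomization with overall success probability at least $1/2$.

Both planar algorithms process the lines in *tiles*
$$t=t_0+\tau,\quad 0\le\tau<m,\qquad s_0\le s<s_0+m',\quad m'=\min(m,h),$$
where $1\le m\le w$. At most $4wh/(mm')$ tiles cover all lines. Values outside the Hough image are discarded.

### 3.2 Exact lines: $FHT2TE$ (Tiled, Exact)

Let $m^3\le N$. By Dirichlet's theorem there are integers $p$ and $1\le q\le m$ with $|qt_0/N-p|\le1/m$. Split the columns into $O(w/m)$ arithmetic progressions with difference $q$, each of length $a\le\lceil m/2\rceil$. Along a progression starting at $x_0$,
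$$[\ell_{t,s}(x_0+iq)]-ip=[\ell_{t,s}(x_0)+i(qt/N-p)].\tag{1}$$
We show in Theorem 1 that (1) equals some $y$ for $i<i^*$ and some $y'$ for $i^*\le i<a$.

> **Algorithm 1.** $FHT2TE$ on one tile
>
> 1. Set $J\leftarrow0$ on the tile. Find $p,q$ by trying all $q\le m$.
> 2. For each progression:
>    - for $0\le i\le a$ and each row $y$ within distance $1$ of some $[\ell_{t,s}(x_0)]$ of the tile, tabulate
>    $$Pre(y,i)=\sum_{0\le j<i}I(x_0+jq,y+jp),\qquad Suf(y,i)=\sum_{i\le j<a}I(x_0+jq,y+jp);$$
>    - for each line of the tile, add $Pre(y,i^*)+Suf(y',i^*)$ to $J(t,s)$.
> 3. Emit the tile.

### 3.3 Error $1/2+\lambda$: $FHT2TS$ (Tiled, Superpixel)

Let $0<\lambda\le1$, $\hat h=\lceil6/\lambda\rceil$ and $m\ge\hat h$. We shear the image along the slope $t_0/N$, refine it vertically, and merge neighboring columns. Put
$$u(x)=\lfloor\hat hmx/N\rfloor,\qquad \beta(x)=\lfloor\hat h(t_0x/N+1/2)\rfloor,$$
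$$G(u,v)=\sum_{x:\,u(x)=u}I\bigl(x,\lfloor(\beta(x)+v)/\hat h\rfloor\bigr).\tag{2}$$
The array $G$ has period $\hat hh$ in $v$ and vanishes for $u>\hat hm$.

To form column $u$, let $C(c,y)$ be the sum of $I(x,\lfloor\beta(x)/\hat h\rfloor+y)$ over those $x$ with $u(x)=u$ and $\beta(x)\equiv c\pmod{\hat h}$. For $0\le j<\hat h$,
$$G(u,\hat hy+j)=\sum_{0\le c<\hat h-j}C(c,y)+\sum_{\hat h-j\le c<\hat h}C(c,y+1).\tag{3}$$
These values are obtained from prefix and suffix sums in $c$.

Let $d$ be the largest power of two with $d(1+\log_2d)^2\le m/\hat h$, and let $L=1+\log_2d$. For $y\in L^{-1}\mathbb Z$ and $e\in L^{-1}\mathbb Z\cap[0,2^i]$ define
$$B_0(u,y,e)=G(u,\lfloor y\rfloor),$$
$$B_{i}(u,y,e)=B_{i-1}(u,y,e')+B_{i-1}(u+2^{i-1},y+e',e-e'),\qquad e'=\lfloor Le/2\rfloor/L.\tag{4}$$
If $3m<h$, we use only the entries with $\hat hs_0\le y\le y+e\le\hat hs_0+3\hat hm$. This set is closed under the recursion. Otherwise we use all $y$ modulo $\hat hh$.

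> **Algorithm 2.** $FHT2TS$ on one tile
>
> 1. Set $J\leftarrow0$ on the tile.
> 2. For $u_0=0,d,2d,\dots$ with $u_0\le\hat hm$:
>    - form the strip $u_0\le u<u_0+d$ of $G$ by (3);
>    - for $i=0,\dots,L-1$, tabulate $B_i$ at the multiples $u$ of $2^i$ in the strip, keeping only two levels;
>    - for each line of the tile, add $B_{L-1}(u_0,\ \hat hs+\lfloor\tau u_0/m\rfloor,\ \lfloor\tau d/m\rfloor)$ to $J(t_0+\tau,s)$.
> 3. Emit the tile.

Both algorithms work over any Abelian semigroup with a neutral element.

## 4. Theoretical analysis of complexity and accuracy

### 4.1 Accuracy

**Theorem 1.** *$FHT2TE$ computes the exact HT. $FHT2TS$ computes an HT of error at most $1/2+\lambda$.*

*Proof.* In (1) we have $|qt/N-p|\le1/m+m^2/N\le2/m$ and $i\le(m-1)/2$. The rounded quantity is therefore monotone in $i$ and varies by less than $1$. So (1) changes at most once, and by $1$. This proves the first claim.

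The broken line used in (4) lies below the straight segment by at most $1/(2L)$. By induction, $B_i(u,y,e)=\sum_{0\le j<2^i}G(u+j,v_j)$ with
$$0\le y+ej/2^i-v_j<1+i/(2L).$$
Algorithm 2 makes two further roundings. It therefore returns $\sum_uG(u,v(u))$, where
$$0\le\hat hs+\tau u/m-v(u)<4.\tag{5}$$
By the definitions of $u(x)$ and $\beta(x)$, inequality (5) implies
$$0\le\hat h\bigl(\ell_{t,s}(x)+1/2\bigr)-\beta(x)-v(u(x))<6\le\lambda\hat h.$$
Hence the row selected by (2) in column $x$ lies in $(\ell_{t,s}(x)-1/2-\lambda,\ \ell_{t,s}(x)+1/2]$. ∎

### 4.2 Computational complexity

Put $\mu=\mu(S)=\max(\sqrt S,\ S/h)$.

**Theorem 2.** *Let $\mu\le w$ and $0<\lambda\le1$.*

*(a) If $\mu\le w^{1/3}$, the exact HT can be computed with $O(S)$ words in time $O(w^2h/\mu)$.*

*(b) An HT of error at most $1/2+\lambda$ can be computed with $O(S)$ words in time*
$$O\bigl(w^2h/\mu+wh\lambda^{-2}\log^3w\bigr).$$

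*(c) If the output array may also be read and overwritten, error $1/2+\lambda$ is reached in time $O(wh\lambda^{-2}\log^3w)$ with $O(1)$ further words.*

*Proof.* Note that $m\le\mu$ implies $mm'\le S$.

(a) In any one column, the lines of a tile occupy $O(m')$ consecutive rows modulo $h$. The tables of one progression thus take $O(mm')$ time and memory. The numbers $y,y',i^*$ are found from (1) in $O(1)$ integer operations per line. A tile costs $O(wm')$, which is $O(w/m)$ per line. Take $m=\lfloor\min(\mu,N^{1/3})\rfloor$.

(b) Take $m=\lfloor\mu\rfloor$, and suppose first that $m\ge\hat h$. Forming $G$ costs $O(m')$ for each $x$ and $O(\hat hm')$ for each $u$, in total $O(wm'+\hat h^2mm')$.

A table $B_i$ has $d/2^i$ values of $u$, $L2^i+1$ values of $e$, and $O(\hat hm'L)$ values of $y$. Its size is $O(dL^2\hat hm')=O(mm')$. There are $L$ levels and $O(\hat hm/d)$ strips, so all tables cost $O(\hat h^2mm'L^3)$. By the maximality of $d$, the number of strips is $O(\hat h^2L^2)$, which bounds the number of updates to each output. The cost per line is therefore
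$$O(w/m+\lambda^{-2}\log^3w).\tag{6}$$
If $m<\hat h$, use $FHT2TE$ with tile size $\min(m,\lfloor N^{1/3}\rfloor)$. When $m>N^{1/3}$, its cost per line is $O(w^{2/3})=O(\hat h^2)$. So (6) holds in this case too.

(c) Suppose $w'$ slopes remain. Compute the first $\lceil w'/2\rceil$ of them as in (b), using the output cells of the others for the tables. Take $m=\max(1,\lfloor cw'\rfloor)$ with a small constant $c$, so that the tables fit up to $O(1)$ words. By (6) this round costs $O(wh+w'h\lambda^{-2}\log^3w)$. Sum over the $O(\log w)$ rounds. ∎

### 4.3 Lower bounds in the plane

Let $H$ be the matrix of the HT, with a row $H_\ell$ for each line and a column for each pixel. For a set $\mathcal L$ of lines and a set $R$ of pixels, let $H[\mathcal L,R]$ consist of the rows in $\mathcal L$, with the columns in $R$ set to zero. The first lemma holds in both dimensions.

**Lemma 1.** *Let $\mathcal F$ be a family of $K$ lines, and let $k\le K$, $r$ and $\rho$ be positive integers. Suppose that $\operatorname{rank}H[\mathcal L,R]\ge\rho$ whenever $\mathcal L\subset\mathcal F$, $|\mathcal L|=k$ and $|R|\le2r$. If*
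$$\rho\,\bigl(b+\log_2\lceil r/\rho\rceil\bigr)\ge12SW,\tag{7}$$
*then every algorithm with $S$ words makes more than $r\lfloor K/k\rfloor$ reads.*

*Proof.* Take a uniformly random image. Consider a decision tree of depth at most $r$, and a leaf at which values for $k$ lines $\mathcal L\subset\mathcal F$ have been emitted. Given that this leaf is reached, the unread pixels are independent and uniform. We bound the probability $P$ that the $k$ values are correct.

Let $Q=\lceil r/\rho\rceil$, and let $a_z\in\mathbb Z^k$ be the column of pixel $z$ restricted to $\mathcal L$. Applying the hypothesis $Q$ times gives disjoint sets $A_1,\dots,A_Q$ of $\rho$ unread pixels, each with linearly independent columns. Conditioning on all pixels outside $A_1$ gives $P\le2^{-b\rho}$.

Now condition instead on everything except the lowest bits of the pixels in $A_1,\dots,A_Q$. Fourier inversion and Hölder's inequality give
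$$P\le\int_{[0,1]^k}\prod_{i=1}^Q\prod_{z\in A_i}|\cos\pi\langle a_z,\theta\rangle|\,d\theta\le\Bigl(\int_0^1|\cos\pi u|^Qdu\Bigr)^{\rho}\le Q^{-\rho/2}.$$
Here we used that, for each $i$, the variables $\langle a_z,\theta\rangle\bmod1$, $z\in A_i$, are independent and uniform. The two bounds and (7) give $P\le(2^bQ)^{-\rho/3}\le2^{-4SW}$.

Suppose an algorithm makes at most $r\lfloor K/k\rfloor$ reads. Divide its run into $\lfloor K/k\rfloor$ epochs of at most $r$ reads. Fix the random bits of every epoch so that it succeeds on at least half of all images. In a successful run, some epoch emits at least $k$ correct values from $\mathcal F$.

An epoch together with its initial state is a decision tree, and there are at most $K2^{SW}$ such trees. Since $K\le2^{2W}$, the success probability is at most $K2^{-3SW}\le1/4$, a contradiction. ∎

We will use the following count repeatedly. Suppose some items have weights at most $\omega$, total weight at most $\Omega$, and positive integer labels, with label $j$ used at most $4j$ times. Then
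$$\sum\frac{\text{weight}}{\text{label}}\le5\sqrt{\omega\Omega}.\tag{8}$$
Indeed, labels up to $\sqrt{\Omega/\omega}$ contribute at most $4\sqrt{\omega\Omega}$, and larger labels at most $\sqrt{\omega\Omega}$.

Fix $E\ge1/2$, put $g=\lceil24E\rceil$, and assume $h\ge g$. Let $\mathcal F$ consist of the lines with $g\mid t$, $g\mid s$ and $s\le h-g$. Then $|\mathcal F|\ge wh/(2g^2)$.

The next lemma also covers *weighted* transforms of error $E$, such as linear interpolation. In these, for each $x$, the row $H_\ell$ spreads nonnegative weights of total $1$ over pixels within $E$ of $\ell(x)$.

**Lemma 2.** *Let $\mathcal L\subset\mathcal F$, $|\mathcal L|=k$, $\nu=\min(\sqrt k,h/g)$ and $|R|\le w\nu/12$. Then at least $k/256$ singular values of $H[\mathcal L,R]$ are at least $\sqrt{w/g}/16$.*

*Proof.* We first show that $R$ carries at most half of the total weight $kw$.

Distinct parallel lines of $\mathcal F$ share no pixel. Let $|t-t'|=jg$ with $j\ge1$. A common pixel in column $x$ requires $\ell(x)-\ell'(x)\in[-2E,2E]+h\mathbb Z$. The difference $\ell-\ell'$ meets at most $1+2jg/h$ of these intervals. It stays in each for at most $1+4EN/(jg)\le w/(4j)$ columns. Hence
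$$\langle H_\ell,H_{\ell'}\rangle\le\frac w{4j}+\frac{wg}{2h}.$$
For given $\ell$ and $j$, a nonzero product forces $s'$ into one of two arcs of length $jg+4E$, one for each sign of $t-t'$. This leaves at most $2(j+1)\le4j$ lines $\ell'$. By (8),
$$\Bigl\|\sum_{\ell\in\mathcal L}H_\ell\Bigr\|^2\le k\Bigl(w+\frac54w\sqrt k+\frac{kwg}{2h}\Bigr)\le\frac{3wk^2}\nu.$$
By the Cauchy–Schwarz inequality, the weight on $R$ is at most $kw/2$.

Write $H'=H[\mathcal L,R]$ and $\mathrm e(z)=e^{2\pi iz}$. Let $\kappa_0=\lfloor h/(12E)\rfloor$, so that $\kappa_0\ge h/g$. For $\ell\in\mathcal L$, $0\le x<w$ and integers $\kappa_0\le\kappa<2\kappa_0$, put
$$M_{\ell,(x,\kappa)}=\sum_yH'_{\ell,(x,y)}\,\mathrm e(\kappa y/h),\qquad F_{\ell,(x,\kappa)}=\mathrm e(\kappa\ell(x)/h).$$
A vertical error of at most $E$ changes the phase by at most $\pi/3$. So, for the Frobenius inner product and norm,
$$\operatorname{Re}\langle M,F\rangle\ge kw\kappa_0/4,\qquad\|M\|_{\mathrm F}^2\le kw\kappa_0.$$

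The large sieve inequality [19] states that if the numbers $\theta_j$ are $\delta$-separated modulo $1$, then the sum of $|\sum_jc_j\mathrm e(a\theta_j)|^2$ over $A$ consecutive integers $a$ is at most $(A+1/\delta)\sum_j|c_j|^2$.

For fixed $\kappa$, the frequencies $\kappa t/(Nh)$ with $g\mid t$ lie in $[0,1/3]$ and are $1/N$-separated. The frequencies $s/h$ are $g/h$-separated. Applying the inequality first in $x$ and then in $\kappa$ gives
$$\sum_{\kappa,x}\Bigl|\sum_{t,s}c_{t,s}\,\mathrm e\Bigl(\frac{\kappa s}h+\frac{\kappa tx}{Nh}\Bigr)\Bigr|^2\le2w\cdot2\kappa_0\sum_{t,s}|c_{t,s}|^2.$$
Thus $\|F\|\le2\sqrt{w\kappa_0}$. The singular values of $M$ therefore sum to at least $\operatorname{Re}\langle M,F\rangle/\|F\|\ge k\sqrt{w\kappa_0}/8$.

Those below $\sqrt{w\kappa_0}/16$ contribute at most $k\sqrt{w\kappa_0}/16$. By Cauchy–Schwarz and the bound on $\|M\|_{\mathrm F}$, there are at least $k/256$ others. Finally, $M=H'\Phi$ for a partial Fourier matrix $\Phi$ of norm $\sqrt h$, and $\kappa_0/h\ge1/g$. ∎

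**Theorem 3.** *For every $E\ge1/2$ and $\gamma>0$ there is $c>0$ with the following property. Suppose that*
$$h\ge\lceil24E\rceil,\qquad\mu\le cw,\qquad b+\log_2(w/\mu)\ge\gamma\log_2(wh).$$
*Then, for any patterns of error at most $E$, every algorithm that computes the HT with $S$ words makes at least $c\,w^2h/\mu$ reads.*

*Proof.* Take $\rho=CS$, $k=256\rho$ and $r=\lfloor w\nu/24\rfloor$, with a large integer $C$. For small $c$ we have $k\le|\mathcal F|$, because $S\le\mu h\le cwh$. We also have $r\ge w\nu/48\ge wS/(48g\mu)$. Since $b\ge1$,
$$b+\log_2\lceil r/\rho\rceil\ge\frac{b+\log_2(w/\mu)}{1+\log_2(48gC)}\ge\frac{W}{(2+1/\gamma)(1+\log_2(48gC))}.$$
So (7) holds when $C=C(E,\gamma)$ is large. Lemmas 1 and 2 give $\Omega(r\cdot wh/k)=\Omega(w^2h/\mu)$ reads. ∎

Theorems 2 and 3 give the planar rows of the table. Numerical methods, including Fourier-based ones, only approximate the sums. They obey the same lower bound with memory counted in bits.

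**Theorem 4.** *For every $E\ge1/2$ there is $c>0$ with the following property. Let $h\ge\lceil24E\rceil$, $\sigma\ge\log_2(wh)$ and $\mu(\sigma)\le cw$. Suppose an algorithm with $\sigma$ bits of workspace computes, for binary images, all values of a weighted transform of error $E$ to within $\pm c\sqrt w$. Then it makes at least $c\,w^2h/\mu(\sigma)$ reads.*

*Proof.* Take $\rho=C\sigma$, and $k,r$ as above. By [20, Corollary 2.4], if $A$ has $\rho$ orthonormal rows and $X$ is a uniform $0/1$ vector, then for every $y$,
$$\Pr\bigl(\|AX-y\|<\sqrt\rho/4\bigr)\le2e^{-c'\rho},$$
with an absolute constant $c'>0$.

At a leaf of a decision tree, apply this to the top $\rho$ right singular vectors of $H[\mathcal L,R]$, where $R$ is the set of pixels read. By Lemma 2, except with probability $2e^{-c'\rho}$, one of the $k$ emitted values is wrong by at least $\sqrt{w/g}/1024$. For large $C$, the union bound over the at most $2^{2\sigma}$ trees finishes the proof as in Lemma 1. ∎

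### 4.4 The price of exactness in three dimensions

**Theorem 5.** *Consider the HT of an $n\times n\times n$ volume along all $n^4$ lines, for any $b\ge1$ and sufficiently large $n$.*

*(a) Fix $E>1/2$ and let $S\le(n/\log^3n)^{3/2}$. Some HT of error at most $E$ can be computed with $O(S)$ words in time $O(n^5/S^{2/3})$. With $S$ words, every HT of error at most $E$ requires $\Omega(n^5/S^{2/3})$ reads.*

*(b) There is an absolute constant $c>0$ such that the following holds for $S\le c\sqrt n$. The exact HT can be computed with $O(S)$ words in time $O(n^5/\sqrt S)$. With $S$ words, every HT of error at most $1/2+c/\sqrt S$ requires $\Omega(n^5/\sqrt S)$ reads.*

The proof rests on two rank estimates. Let $\mathcal P$ be the set of planar lines with $0\le t\le n/4$, $n/4\le s\le n/2$ and $8\mid s$. The family $\mathcal P\times\mathcal P$ has $\Omega(n^4)$ lines, and their patterns do not wrap around. A line in it has a slope vector $t=(t_1,t_2)$.

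**Lemma 3.** *For fixed $E$ there is $c>0$ such that, for large $n$, any $k$ lines $\mathcal L\subset\mathcal P\times\mathcal P$ and any $R$ with $|R|\le cn\sqrt k$ satisfy $\operatorname{rank}H[\mathcal L,R]\ge ck^{3/4}$.*

*Proof.* Let $\Gamma$ be the Gram matrix of the rows of $H[\mathcal L,R]$. Its rank is at least $(\operatorname{tr}\Gamma)^2/\|\Gamma\|_{\mathrm F}^2$.

Two voxels whose $x$-coordinates differ by at least $n/8$ lie on $O(1)$ common patterns. A pattern with more than $n/2$ voxels in $R$ contains $\Omega(n^2)$ such pairs from $R$. So there are $O(|R|^2/n^2)\le k/2$ of these patterns, and $\operatorname{tr}\Gamma\ge kn/4$.

Next, $\Gamma_{\ell\ell'}=O(n/(1+\|t-t'\|_\infty))$. For a power of two $j\le n$, let $P_j$ count the ordered pairs in $\mathcal L$ with a common voxel and $\|t-t'\|_\infty<2j$. Then
$$\|\Gamma\|_{\mathrm F}^2=O\Bigl(n^2\sum_jP_j/j^2\Bigr).\tag{9}$$

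Call a triple $(i,Y,D)\in\{0,\dots,j\}\times\mathbb Z^2\times\mathbb Z^2$ a *site*. A line is incident to it if $\|\ell(iN/j)-Y\|_\infty\le2E+2$ and $\|t-jD\|_\infty\le3j$. Every pair counted by $P_j$ shares a site, obtained by taking $iN/j$ nearest to the common voxel. Thus $P_j$ is at most the sum of the squared degrees of the sites.

A line has $O(1)$ sites for each $i$, and a site has $O(j^2)$ lines. This gives $P_j=O(kj^3)$. Also, two sites with $i\ne i'$ have $O(j^2/|i-i'|^2)$ common lines.

Suppose $A>0$ sites have degree at least $\Delta\ge1$. We claim that
$$A\Delta^2=O(jk^{3/2}).\tag{10}$$
Let these sites have $ku\ge A\Delta$ incidences. If $u$ is below a large constant, (10) follows from $\Delta\le\min(k,O(j^2))=O(j\sqrt k)$.

Otherwise, at least $ku/2$ of these incidences belong to lines having at least $u/2$ of them. For each such incidence, the line has at least $u/4$ others whose index $i$ differs by $\Omega(u)$. Counting pairs gives $ku^2=O(A^2j^2/u^2)$. Hence $A^2\Delta^2\le k^2u^2=O(Ajk^{3/2})$, which is (10).

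Sites of degree at most $\sqrt k$ contribute $O(jk^{3/2})$ to $P_j$. The others fall into $O(\log(2+j^4/k))$ dyadic ranges of degree. So (10) gives $P_j=O(jk^{3/2}\log(2+j^4/k))$.

In (9), use $P_j=O(kj^3)$ for $j\le k^{1/4}$ and the last bound for larger $j$. We obtain $\|\Gamma\|_{\mathrm F}^2=O(n^2k^{5/4})$, and the lemma follows. ∎

For exact lines the rank is proportional to $k$. An exact pattern consists of the voxels in a tube with square cross-section. We detect one edge of this tube by a signed sum of four voxels, on which other tubes cancel.

**Lemma 4.** *There is an absolute constant $c>0$ such that, for every $1\le k\le c\sqrt n$, some family $\mathcal F$ containing at least half of $\mathcal P\times\mathcal P$ has the following property. For patterns of error at most $1/2+c/\sqrt k$, any $k$ lines $\mathcal L\subset\mathcal F$ and any $R$ with $|R|\le cn\sqrt k$ satisfy $\operatorname{rank}H[\mathcal L,R]\ge k/4$.*

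*Proof.* We choose, in this order, a large constant $C$, a small constant $\eta$, and a much smaller $c\le\eta^2$. Put
$$\varepsilon=\eta^2/\sqrt k,\qquad\Lambda=\lceil C/\varepsilon^2\rceil.$$
The error is at most $1/2+\varepsilon$. Since $k\le c\sqrt n$, we may assume $k\Lambda/n\le\eta$.

*Step 1: the family.* Call $t$ *good* if every interval of length $\Lambda-1$ and every open axis-parallel square of side $\varepsilon$ admit an integer point $(x,y,z)$ with $x$ in the interval and $(y-t_1x/N,\ z-t_2x/N)$ in the square.

By the flatness theorem [21], a convex body in $\mathbb R^3$ without interior integer points has width $O(1)$ with respect to some nonzero integer linear form. So if $t$ is not good, there is a nonzero integer vector $(j_0,j_1,j_2)$ with
$$(\Lambda-1)\,\bigl|j_0+(j_1t_1+j_2t_2)/N\bigr|+\varepsilon(|j_1|+|j_2|)=O(1).$$
For large $C$ this forces $(j_1,j_2)\ne0$, and there are $O(\varepsilon^{-2})$ possible pairs.

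For $t$ uniform in $\mathbb Z_N^2$, the residue $j_1t_1+j_2t_2$ is uniform on the multiples of $\gcd(j_1,j_2,N)=O(1/\varepsilon)$. Each pair thus excludes a fraction $O(1/\Lambda+1/(\varepsilon N))$ of all $t$. The total excluded fraction is $O(1/C+\varepsilon^{-3}/N)\le1/32$. The slope vectors of $\mathcal P\times\mathcal P$ make up at least $1/16$ of $\mathbb Z_N^2$, so at least half of them are good. Let $\mathcal F$ consist of the lines with good slopes.

*Step 2: boxes around the edges.* Fix $\mathcal L$ and $R$. Call $\ell_1$ the *plane* of $\ell$, and let $k_P$ be the number of lines of $\mathcal L$ with plane $P$. Order the planes that occur by nonincreasing $k_P$. Put
$$a_1(P)=\eta\sqrt{k_P/k},\qquad a_2(P)=\eta/\sqrt{k_P}.$$
Both numbers lie in $[\varepsilon/\eta,\eta]$, and their product is $\varepsilon$.

For a line $\ell$ with plane $P$, give a voxel $(x,y,z)$ the coordinates
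$$\xi_1=y-\ell_1(x)-1/2,\qquad\xi_2=z-\ell_2(x)-1/2.$$
The *box* of $\ell$ is given by $|\xi_1|\le a_1(P)$ and $|\xi_2|\le a_2(P)$. Its *cells* are the open squares of the grid $\varepsilon\mathbb Z^2$ that lie in the box and satisfy $|\xi_1|,|\xi_2|>\varepsilon$. Each quadrant has at least $1/(2\varepsilon)$ cells. A *row* consists of the cells with the same $\xi_2$-interval.

Choose $X$ uniformly among the real intervals $[i\Lambda,(i+1)\Lambda-1]$, $0\le i<\lfloor n/\Lambda\rfloor$. By Step 1, every cell contains a voxel with $x\in X$.

Say that a row of $\ell$ with interval $\Theta$ is *cut* if, for some $\ell'\in\mathcal L$ with $\ell'_2\ne\ell_2$, the function $\ell_2'-\ell_2$ comes within $\varepsilon$ of $\Theta+\{0,1\}$ on $X$. Say that $\ell$ is *isolated* if three conditions hold:

1. For every earlier plane $P'$, the function $P'-P$ stays farther than $2a_1(P')$ from $\{0,1\}$ on $X$.
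2. For every other $\ell'\in\mathcal L$ with plane $P$, the function $\ell'_2-\ell_2$ stays farther than $2a_2(P)$ from $\{0,1\}$ on $X$.
3. At most a quarter of the rows of $\ell$ are cut.

*Step 3: most lines are isolated.* Take two distinct lines of $\mathcal P$ whose parameters $t$ differ by $j$, and an interval of length $\theta$ in $[-3,3]$. Consider the probability that their difference enters this interval on $X$. It is zero if $j=0$, and at most $2\theta/j+4\Lambda/n$ otherwise. Given the first line and $j$, it is nonzero for at most $4j$ second lines. So (8) applies.

For condition 1, fix $P'$ and give each later plane $P$ the weight $k_P\le k_{P'}$. The expected number of failing lines is
$$\sum_{P'}O\bigl(a_1(P')\sqrt{k_{P'}k}+k\Lambda/n\bigr)=O(\eta k).$$
Condition 2 fails with probability $O(a_2(P)\sqrt{k_P}+k\Lambda/n)=O(\eta)$. A given row is cut with probability $O(\varepsilon\sqrt k+k\Lambda/n)=O(\eta)$, so condition 3 also fails with probability $O(\eta)$.

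For small $\eta$, the expected number of non-isolated lines is at most $k/8$. By Markov's inequality we can fix $X$ with at least $k/2$ isolated lines and at most $4|R|\Lambda/n$ voxels of $R$. From now on, only voxels with $x\in X$ are considered.

*Step 4: four voxels outside $R$.* By conditions 1 and 2, the boxes of isolated lines are disjoint. Call a row *usable* if it is uncut and has voxels outside $R$ on both sides of $\xi_1=0$.

Suppose an isolated line has no usable row with $\xi_2>0$, or none with $\xi_2<0$. At least half of the rows on that side are uncut, and in each of them $R$ contains all voxels of a half-row. So the box contains at least $1/(4\varepsilon)$ voxels of $R$. The number of such lines is at most
$$16\varepsilon|R|\Lambda/n=O(cCk/\eta^2)\le k/4.$$

At least $k/4$ isolated lines remain. For each of them choose voxels $v_{--},v_{+-}$ in one usable row and $v_{-+},v_{++}$ in another, all outside $R$. The subscripts give the signs of $\xi_1,\xi_2$. Put
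$$f_\ell=\mathbf 1_{v_{--}}-\mathbf 1_{v_{+-}}-\mathbf 1_{v_{-+}}+\mathbf 1_{v_{++}}.$$

*Step 5: a triangular matrix.* For a line $\ell'$, call the $y$-coordinate of a voxel *inside* if $|y-\ell'_1(x)|<1/2-\varepsilon$, and *outside* if $|y-\ell'_1(x)|>1/2+\varepsilon$. Use the same terms for $z$. A voxel belongs to the pattern of $\ell'$ if both coordinates are inside. It does not belong if either is outside. In each case below, every coordinate of the four voxels is inside or outside.

- If $\ell'=\ell$, only $v_{--}$ belongs to the pattern. So $\langle H_\ell,f_\ell\rangle=1$.
- Let $\ell'\ne\ell$ have the same plane. By condition 2, the four $z$-coordinates have the same status. The status of $y$ depends only on the first subscript. So $\langle H_{\ell'},f_\ell\rangle=0$.
- Let $\ell'$ have an earlier plane. By condition 1, the four $y$-coordinates have the same status. The two $z$-coordinates in each chosen row have the same status, because the row is uncut or $\ell'_2=\ell_2$. Again $\langle H_{\ell'},f_\ell\rangle=0$.

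On the remaining lines, ordered by plane, the matrix $\langle H_{\ell'},f_\ell\rangle$ is triangular with unit diagonal. All $f_\ell$ vanish on $R$, so $\operatorname{rank}H[\mathcal L,R]\ge k/4$. ∎

*Proof of Theorem 5.* For the lower bounds, apply Lemma 1 with $\rho=144S$.

In (a), Lemma 3 allows $k=\Theta(S^{4/3})$ and $r=\Theta(nS^{2/3})$. In (b), Lemma 4 allows $k=4\rho$ and $r=\Theta(n\sqrt S)$, once the constant $c$ of the theorem is small enough. In both cases $r/\rho=\Omega(\sqrt n)$. Hence $b+\log_2\lceil r/\rho\rceil\ge W/12$ for large $n$, which is (7). The number of reads is $\Omega(rn^4/k)$, as claimed.

For the upper bound in (b), fix $\ell_1$ and apply $FHT2TE$ to the image $(x,z)\mapsto I(x,[\ell_1(x)],z)$. There are $n^2$ such images, each costing $O(n^3/\sqrt S)$.

For the upper bound in (a), let $\lambda=\min(1,E-1/2)$ and $m=\lfloor S^{1/3}\rfloor$. Here $\hat h$ is a constant, and direct summation suffices if $m<\hat h$. Otherwise, process products of two planar $m\times m$ tiles, with shear functions $\beta_1,\beta_2$. For each product, store
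$$G(u,v_1,v_2)=\sum_{x:\,u(x)=u}I\bigl(x,\lfloor(\beta_1(x)+v_1)/\hat h\rfloor,\lfloor(\beta_2(x)+v_2)/\hat h\rfloor\bigr)$$
over the $O(m)$ needed values of each argument. This takes $O(m^3)$ words and time $O(nm^2)$.

For each of the $m^2$ lines $(\tau_1,s_1)$ of the first tile, set $v_1=\hat hs_1+\lfloor\tau_1u/m\rfloor$. Run Algorithm 2 for the second tile on the resulting two-dimensional array. Both coordinates satisfy (5), so the error is at most $1/2+\lambda$. The total time is
$$O\bigl((n/m)^4(nm^2+m^4\log^3n)\bigr)=O(n^5/S^{2/3}).\qquad∎$$

## 5. Discussion

The difference between the dimensions comes from redundancy. In the plane, a tile of $m^2$ lines already has rank $\Theta(m^2)$ at any bounded error, so exactness cannot raise it. In space, a tile of $m^4$ approximate lines can be generated from $O(m^3)$ stored sums. Lemma 4 shows that exact rounding removes this redundancy for small tiles with good slopes.

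The results have the following limits.

- The lower bounds concern the whole Hough image. They do not apply to finding only its maximum.
- All rewritable storage counts towards $S$. No separation is claimed for unlimited memory.
- For exact lines, the optimal time remains open beyond $S=n^{2/3}$ in the plane and beyond $S=c\sqrt n$ in space.
- The analysis is asymptotic. Constants were not optimized, and no experiments were performed.

## 6. Conclusion

For read-only images and write-only output, we determined the optimal time–memory trade-off of the HT, up to constant factors, in the ranges listed in the introduction. The $FHT2TS$ algorithm keeps the accuracy and asymptotic speed of $FHT2SP$ with a workspace asymptotically smaller than the image. It needs only $O(1)$ extra words when the output array can be reused. The $FHT2TE$ algorithm computes the exact HT of any shape in time $O(w^{5/3}h)$ with $O(w^{2/3})$ words. In three dimensions, with $S\le c\sqrt n$, any fixed tolerance $\lambda>0$ saves a factor $\Theta(S^{1/6})$ that no algorithm for exact lines can recover.
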